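\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\interior}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{An elementary proof of the correctness of boundary tracking
for reachable sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rieger's boundary Euler scheme advances the boundary of a discrete reachable
set of a differential inclusion without computing the whole set. We give a
short, self-contained proof that it returns exactly the boundary and the first
exterior layer produced by the full Euler scheme. As in the original theorem,
the right-hand side is $L$-Lipschitz with convex compact values, and the
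initial grid set is finite and chain-connected. One convexity estimate and the
intermediate value theorem replace the path-connectedness of preimages, the
global Leray--Schauder theorem and Blaschke's selection theorem. The step size
$h$, the mesh size $\rho$ and the overapproximation error $\beta$ need only
satisfy $0\le\beta<(1-3Lh)\rho$, which includes the original range.
\end{abstract}

\section{Introduction}

Let $F:\R\times\R^d\rightrightarrows\R^d$ be Lipschitz with nonempty convex
compact values. The reachable sets of the differential inclusion
\[
x'(t)\in F(t,x(t)),\quad x(0)\in X_0,
\]
can be approximated by iterating the Euler map $x\mapsto x+hF(t,x)$, see
\cite{DF}. In a computation, each image is enlarged slightly and intersected
with a grid $\rho\Z^d$, see \cite{BR}. Images of nearby points overlap, so the
same grid points are generated many times.

\medskip

The boundary Euler scheme of Rieger \cite{R} avoids much of this work. It
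stores only the boundary of the current grid set and one exterior layer, and it
evaluates each image only in a band along the boundary of that image. The main
theorem of \cite{R}, Theorem 15 there, says that these data suffice to compute
the boundary and the exterior layer of the next set exactly, provided that the
current set is chain-connected and $h$ and the overapproximation errors are
small enough.

The hard part is to show that a point of the next set is never mistaken for an
exterior point. The proof in \cite{R} first establishes that preimages under
the Euler map are path-connected, using projections in a sequence of $p$-norms.
It then constructs continua in the boundary of a thickened grid set with the
global Leray--Schauder theorem, and passes to a limit with Blaschke's selection
theorem.

Rieger and Wawryk \cite{RW} have extended the method to nonuniform
discretizations. They restate the theorem as their Theorem 4.3 and refer to
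\cite{R} for its proof. We know of no other proof, and we consider only a fixed
grid here.

\medskip

Our argument fixes a target point $\xi$ and studies the signed distance $f(x)$
from $\xi$ to the image of $x$. Suppose that the zeros of $f$ fall into two
separated parts, joined by a path on which $f\ge0$. Some point of the path is
equally far from both parts. The segment between its nearest zeros in the two
parts is another such path, and by convexity it contains an equidistant point
that is closer to the zeros by a fixed factor. This cannot go on forever, so no
such path exists (Proposition \ref{bridge}). A wrongly classified point would
produce one (Proposition \ref{overlap}).

This step is the contribution of the present paper. The algorithm and the
reduction of its correctness to a few inclusions are due to Rieger, and
Propositions \ref{solvable}, \ref{layers} and \ref{chain} are condensed
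versions of his Propositions 1, 5--6 and 12. The first of them rests on
Nadler's iteration \cite{N}. The signed distance is a standard tool, see
\cite{HU}. Our convexity estimate is of the kind that defines Michael's
paraconvex sets \cite{M}. It is also related to Ricceri's theorem \cite{Ri}
that the fixed point set of a contraction with closed convex values in a Banach
space is an absolute retract. None of these results is assumed below.

\medskip

Section 2 contains the analysis, and Section 3 locates the layers of the next
grid set. Section 4 completes the proof of the main result, Theorem \ref{main}.
It permits a narrower band than \cite{R}, and an example in Section 5 shows
that the scheme can fail when this band is narrowed further.

\section{Notation and analytical prerequisites}

We write $|\cdot|$ for the maximum norm on $\R^d$. All balls and distances,
including the Hausdorff distance $\dist_H$, refer to this norm. The closed
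$r$-neighborhood of a set $A$ is $B_r(A)$, and the image of $A$ under a
set-valued map is the union of the images of its points.

One step of the scheme involves $F$ at one time only, so we suppress $t$. Thus
$F(x)$ is nonempty, convex and compact, and
$\dist_H(F(x),F(x'))\le L|x-x'|$. For a step size $h>0$ and $r\ge0$, put
\[
l:=Lh,\quad \Phi(x):=x+hF(x),\quad \Phi_r(x):=B_r(\Phi(x)),\quad
\Phi^\partial_r(x):=B_r(\partial\Phi(x)).
\]

For a nonempty convex compact set $C$ with support function
$\sigma_C(u):=\max_{c\in C}u\cdot c$, define
\[
\delta(\xi,C):=\max_{|u|_1=1}\big(u\cdot\xi-\sigma_C(u)\big).
\]
Inclusions between convex compact sets are equivalent to inequalities between
their support functions, and $\sigma_{B_r(C)}=\sigma_C+r|\cdot|_1$. Hence, for
$r\ge0$, we have $\delta(\xi,C)\le r$ if and only if $\xi\in B_r(C)$, and
$\delta(\xi,C)\le-r$ if and only if $B_r(\xi)\subset C$. So $\delta(\xi,C)$
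equals $\dist(\xi,\partial C)$ outside $C$ and $-\dist(\xi,\partial C)$ in $C$.
By its definition, $\delta$ is convex and $1$-Lipschitz in $\xi$, and
$1$-Lipschitz in $C$.

The whole proof is phrased in terms of
\[
f_\xi(x):=\delta(\xi,\Phi(x))=\delta(\xi-x,hF(x)),\qquad
Z_\xi:=\{x\in\R^d:f_\xi(x)=0\}.
\]
The properties of $\delta$ give
\begin{gather}
\xi\in\Phi_r(x)\iff f_\xi(x)\le r,\qquad
\xi\in\Phi_r^\partial(x)\iff|f_\xi(x)|\le r, \label{dictionary}\\
|f_\xi(x)-f_{\xi'}(x')|\le|\xi-\xi'|+(1+l)|x-x'|. \label{lipschitz}
\end{gather}
We use \eqref{dictionary} without comment, and we drop the index $\xi$ when it
is fixed.

\begin{proposition}\label{solvable}
Let $l<1$ and $\xi\in\R^d$. If $f(x)\ge0$, then $f$ has a zero within distance
$f(x)/(1-l)$ of $x$.
\end{proposition}

\begin{proof}
The map $K(z):=\xi-hF(z)$ is $l$-Lipschitz, and
$\dist(z,K(z))=\max\{f(z),0\}$. Put $x_0:=x$, and let $x_{k+1}$ be a point of
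$K(x_k)$ nearest to $x_k$. Then $|x_1-x_0|=f(x)$ and
\[
|x_{k+2}-x_{k+1}|\le\dist_H(K(x_k),K(x_{k+1}))\le l|x_{k+1}-x_k|.
\]
So $x_k$ converges to a point $p$ with $|p-x|\le f(x)/(1-l)$. Since
$f(x_k)\le|x_{k+1}-x_k|\to0$, we have $f(p)\le0$, and $f$ vanishes somewhere on
the segment $[x,p]$.
\end{proof}

The next proposition replaces the topological machinery of \cite{R}.

\begin{proposition}\label{bridge}
Let $l<1/2$ and $\xi\in\R^d$. Suppose that $Z=Z_1\cup Z_2$, where $Z_1$ and
$Z_2$ are closed sets at least $\varepsilon>0$ apart. Then no path in
$\{f\ge0\}$ joins $Z_1$ to $Z_2$.
\end{proposition}

\begin{proof}
Suppose that there is such a path. By the intermediate value theorem, every
such path meets the set
\[
E:=\{x\in\R^d:f(x)\ge0,\ \dist(x,Z_1)=\dist(x,Z_2)\}.
\]
Take $x\in E$ and put $r:=\dist(x,Z)$. There are $a\in Z_1$ and $b\in Z_2$ at
distance $r$ from $x$, so $\varepsilon\le|a-b|\le2r$. The open ball of radius
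$r$ about $x$ contains no zero of $f$, and $f(x)\ge0$. Hence $f\ge0$ on
$B_r(x)$, and in particular on $[a,b]$. This segment therefore contains a point
$x'=(1-t)a+tb$ of $E$. By convexity of $\delta(\cdot,hF(x'))$ and because
$f(a)=f(b)=0$,
\begin{align*}
f(x')&\le(1-t)\,\delta(\xi-a,hF(x'))+t\,\delta(\xi-b,hF(x'))\\
&\le(1-t)\,l|x'-a|+t\,l|x'-b|=2t(1-t)\,l|a-b|\le lr.
\end{align*}
Proposition \ref{solvable} gives $\dist(x',Z)\le\frac{l}{1-l}\,r$. As
$\frac{l}{1-l}<1$, repeating this step yields points of $E$ arbitrarily close
to $Z$. But we have seen that $r\ge\varepsilon/2$ for every point of $E$.
\end{proof}

\section{Layers of the fully discrete Euler scheme}

Fix a grid $\Delta:=\rho\Z^d$ with $\rho>0$. Two grid points at distance $\rho$
are \emph{neighbors}, and a \emph{chain} is a finite sequence of grid points in
which consecutive points are neighbors. The \emph{cell} of $x\in\Delta$ is
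$B_{\rho/2}(x)$. The cells cover $\R^d$, and two distinct cells meet exactly
when their centers are neighbors.

From now on, $M\subset\Delta$ is finite and nonempty, and
$\hat M:=B_{\rho/2}(M)$ is the union of its cells. Let $\partial^0M$ be the set
of points of $M$ with a neighbor outside $M$, put
$\interior M:=M\setminus\partial^0M$, and for $k\ge1$ put
\begin{align*}
\partial^kM&:=\{x\in\Delta\setminus M:\dist(x,\partial^0M)=k\rho\},\\
\partial^{-k}M&:=\{x\in M:\dist(x,\partial^0M)=k\rho\}.
\end{align*}
Any $x\in M$ and $y\in\Delta\setminus M$ are joined by a chain with
$|x-y|/\rho$ steps. Its last point in $M$ is some $w\in\partial^0M$ with
$|x-w|+|w-y|=|x-y|$. Consequently,
\begin{gather}
|x-y|\le2\rho\ \Longrightarrow\ x\in\partial^0M\cup\partial^{-1}M
\ \text{ and }\ y\in\partial^1M\cup\partial^2M, \label{near}\\
x\in\interior M\ \Longrightarrow\ |x-y|\ge\dist(y,M)+\rho. \label{far}
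\end{gather}

\medskip

For the rest of the paper, the parameters satisfy
\begin{equation}\label{parameters}
\alpha:=(1+l)\rho/2,\qquad 0\le\beta<(1-3l)\rho,\qquad
\kappa:=\beta+2(1+l)\rho.
\end{equation}
In particular $l<1/3$, so that Section 2 applies, and
\begin{equation}\label{constants}
\frac{\alpha+\beta}{1-l}<\frac32\rho,\qquad
\frac{\rho+\alpha+\beta}{1-l}<\frac52\rho.
\end{equation}
By \eqref{lipschitz} and the choice of $\alpha$,
\begin{equation}\label{rounding}
|f_\xi(x)-f_\xi(p)|\le\alpha\quad\text{whenever $p$ lies in the cell of $x$}.
\end{equation}
As in \cite{R}, the images may be evaluated inexactly. We allow arbitrary maps
$\Phi_{\alpha,\beta}$ and $\Phi^\partial_{\alpha,\beta}$ such that, for all $x$,
\begin{equation}\label{inexact}
\Phi_\alpha(x)\subset\Phi_{\alpha,\beta}(x)\subset\Phi_{\alpha+\beta}(x),\qquad
\Phi^\partial_\alpha(x)\subset\Phi^\partial_{\alpha,\beta}(x)
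\subset\Phi^\partial_{\alpha+\beta}(x).
\end{equation}
The result of one full Euler step, and the band along the boundary of a single
image, are
\[
N:=\Phi_{\alpha,\beta}(M)\cap\Delta\qquad\text{and}\qquad
\Psi(x):=\Phi_{\alpha,\beta}(x)\cap\Phi^\partial_{\alpha+\kappa}(x).
\]

The following lemma shows that the inexact evaluation affects $N$ only through
the points of $\partial^0M$.

\begin{lemma}\label{cells}
We have
\begin{itemize}
\item[a)] $\Phi_{\alpha+\beta}(\interior M)\subset\Phi(\hat M)\subset\Phi_\alpha(M)$,
\item[b)] $N\setminus\Phi(\hat M)\subset\Psi(\partial^0M)$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Let $x\in\interior M$ and $f_\xi(x)\le\alpha+\beta$. By Proposition
\ref{solvable} and \eqref{constants}, the ball $B_{3\rho/2}(x)$ contains a
point where $f_\xi\le0$. This ball is the union of the cells of $x$ and its
neighbors, so it lies in $\hat M$. The second inclusion follows from
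\eqref{rounding}.

b) Let $\xi\in\Phi_{\alpha,\beta}(x)\setminus\Phi(\hat M)$ with $x\in M$. Then
$x\in\partial^0M$ by a), and $0<f_\xi(x)\le\alpha+\beta\le\alpha+\kappa$. Hence
$\xi\in\Psi(x)$.
\end{proof}

Both layers of $N$ can now be located by one argument.

\begin{proposition}\label{layers}
We have
\[
\partial^0N\subset\Psi(\partial^0M)\cup\Phi^\partial_\alpha(\partial^{-1}M)
\qquad\text{and}\qquad
\partial^1N\subset\Phi^\partial_\alpha(\partial^1M\cup\partial^2M).
\]
\end{proposition}

\begin{proof}
Let $\xi\in N$ and $\eta\in\Delta\setminus N$ be neighbors. Every point of
$\partial^0N$ is such a $\xi$, and every point of $\partial^1N$ is such an
$\eta$. Let $x$ minimize $f_\xi$ over $M$. Then $f_\xi(x)\le\alpha+\beta$, and
since $\eta\notin N$,
\[
\alpha<f_\eta(x)\le\rho+\alpha+\beta.
\]
By Proposition \ref{solvable} and \eqref{constants}, $f_\eta$ has a zero at
distance less than $5\rho/2$ from $x$. It lies in the cell of some
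$y\in\Delta$. Then $|x-y|<3\rho$, so $|x-y|\le2\rho$. Moreover
$|f_\eta(y)|\le\alpha$ by \eqref{rounding}, so $y\notin M$. Now \eqref{near}
gives the claim for $\eta$, and it shows that
$x\in\partial^0M\cup\partial^{-1}M$.

If $\xi\notin\Phi(\hat M)$, the claim for $\xi$ is Lemma \ref{cells}\,b).
Otherwise $f_\xi(x)\le\alpha$ by Lemma \ref{cells}\,a) and the choice of $x$,
while $f_\xi(x)\ge f_\eta(x)-\rho>\alpha-\rho\ge-\alpha$. Thus
$\xi\in\Phi^\partial_\alpha(x)\subset\Psi(x)$, which proves the claim in
whichever of the two layers $x$ lies.
\end{proof}

\section{Topological considerations}

A subset of $\Delta$ is \emph{chain-connected} if any two of its points are
joined by a chain within it. We first check that this property survives an
Euler step, so that the scheme can be iterated. We then use it to exclude
wrongly classified points.

\subsection{Chain-connectedness of the next set}

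\begin{proposition}\label{chain}
If $M$ is chain-connected, then $N$ is finite, nonempty and chain-connected.
\end{proposition}

\begin{proof}
For $x\in M$, put $N_x:=\Phi_{\alpha,\beta}(x)\cap\Delta$, a finite set. Let
$C_x\subset N_x$ consist of the grid points whose cells meet $\Phi(x)$. These
finitely many closed cells cover the nonempty connected set $\Phi(x)$, so $C_x$
is nonempty and chain-connected. Every point of $N_x$ is within
$\alpha+\beta+\rho/2<2\rho$ of $C_x$, and so belongs to $C_x$ or has a neighbor
there. Hence $N_x$ is chain-connected.

If $x,x'\in M$ are neighbors, choose $g\in hF(x)$ and $g'\in hF(x')$ with
$|g-g'|\le l\rho$, and let the cell of $q\in\Delta$ contain $(g+g')/2$. Then
$q$ is within $\alpha$ of both $g$ and $g'$, so $x+q\in N_x$ and
$x'+q\in N_{x'}$. These two points are neighbors. It follows that
$N=\bigcup_{x\in M}N_x$ is chain-connected.
\end{proof}

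\subsection{Overlapping images}

The following result takes the place of \cite[Proposition 14]{R}.

\begin{proposition}\label{overlap}
Let $M$ be chain-connected, let $\xi\in\Phi(\hat M)$, and let
$y\in\Delta\setminus M$ satisfy $|f_\xi(y)|\le\alpha+\beta$. Then there is a
point $w\in\partial^0M$ with
\[
-\alpha-\beta-(1+l)\dist(y,M)\le f_\xi(w)\le\alpha.
\]
\end{proposition}

\begin{proof}
Let $v$ be a point of $M$ nearest to $y$. By \eqref{far}, $v\in\partial^0M$. If
$f(v)\le0$, then $w=v$ works by \eqref{lipschitz}, so assume that $f(v)>0$. By
\eqref{rounding}, it suffices to find a zero of $f$ in the cell of some
$w\in\partial^0M$. Suppose that there is none. Then $Z$ is the union of the
closed sets
\[
Z_1:=Z\cap B_{\rho/2}(\interior M)\qquad\text{and}\qquad
Z_2:=Z\cap B_{\rho/2}(\Delta\setminus M),
\]
which are at least $\rho$ apart by \eqref{far}.

Let $U$ be the open ball about $y$ of radius $\dist(y,M)+\rho/2\ge3\rho/2$. The
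sets $\hat M$ and $U$ are path-connected and contain $v$. Each also contains a
point where $f\le0$: for $\hat M$ this is the hypothesis on $\xi$, and for $U$
it follows from Proposition \ref{solvable} and \eqref{constants}. In each set,
follow a path from $v$ to such a point and stop at the first zero of $f$.

The path in $\hat M$ ends in $Z_1$, since the cells of $\partial^0M$ contain no
zero. The path in $U$ ends in $Z_2$, since $U$ misses
$B_{\rho/2}(\interior M)$ by \eqref{far}. Together they join $Z_1$ to $Z_2$
within $\{f\ge0\}$, contrary to Proposition \ref{bridge}.
\end{proof}

We can now state the boundary Euler scheme. Step 2 leaves some freedom, so that
the version in \cite{R} is included, see Remark \ref{comparison}.

\bigskip

\noindent\fbox{\begin{minipage}{0.96\textwidth}
The input consists of $\partial^0M$ and $\partial^1M$.
\begin{itemize}
\item[1.] Among the grid points outside $\partial^0M\cup\partial^1M$, let
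$D_{-1}$ be those with a neighbor in $\partial^0M$, and $D_2$ those with a
neighbor in $\partial^1M$.
\item[2.] Take any set $S_0^0$ with
$\Psi(\partial^0M)\cap\Delta\subset S_0^0\subset
\Phi_{\alpha,\beta}(\partial^0M)\cap\Delta$, and put
\[
S_0:=S_0^0\cup\big(\Phi^\partial_{\alpha,\beta}(D_{-1})\cap\Delta\big),\qquad
S_1:=\Phi^\partial_{\alpha,\beta}(\partial^1M\cup D_2)\cap\Delta.
\]
\item[3.] Return $E_1:=\{\xi\in S_1:\dist(\xi,S_0)=\rho\}$.
\item[4.] Return $E_0:=\{\xi\in S_0:\dist(\xi,E_1)=\rho\}$.
\end{itemize}
\end{minipage}}

\bigskip

\begin{theorem}\label{main}
Let $F$ be $L$-Lipschitz with nonempty convex compact values, assume
\eqref{parameters} and \eqref{inexact}, and let $M\subset\Delta$ be finite,
nonempty and chain-connected. Then the boundary Euler scheme returns
\[
E_0=\partial^0N\quad\text{and}\quad E_1=\partial^1N,\qquad\text{where }
N=\Phi_{\alpha,\beta}(M)\cap\Delta.
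\]
The set $N$ is again finite, nonempty and chain-connected, so the same holds in
every subsequent step.
\end{theorem}

\begin{proof}
By definition, $D_{-1}=\partial^{-1}M$. A neighbor of a point outside $M$ lies
in $\partial^0M$ or outside $M$. Hence $D_2\subset\partial^2M$, and every
two-step chain from $\partial^2M$ to $\partial^0M$ passes through
$\partial^1M$. So $D_2=\partial^2M$. Next we claim that
\begin{equation}\label{inclusions}
\partial^0N\subset S_0\subset N,\qquad \partial^1N\subset S_1,\qquad
S_1\cap N\subset S_0.
\end{equation}
Proposition \ref{layers} gives $\partial^0N\subset S_0$ and
$\partial^1N\subset S_1$, and Lemma \ref{cells}\,a) gives $S_0\subset N$. Let
$\xi\in S_1\cap N$. If $\xi\notin\Phi(\hat M)$, then $\xi\in S_0^0$ by Lemma
\ref{cells}\,b). Otherwise, choose $y\in\partial^1M\cup\partial^2M$ with
$\xi\in\Phi^\partial_{\alpha,\beta}(y)$. Since $\dist(y,M)\le2\rho$,
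Proposition \ref{overlap} yields $w\in\partial^0M$ with
$-\alpha-\kappa\le f_\xi(w)\le\alpha$. Then $\xi\in\Psi(w)$, and again
$\xi\in S_0^0$. This proves \eqref{inclusions}.

By \eqref{inclusions}, a point of $\partial^1N$ lies in $S_1\setminus S_0$ and
has a neighbor in $S_0$, so it belongs to $E_1$. Conversely, a point of $E_1$
lies in $S_1\setminus S_0$, hence outside $N$, and has a neighbor in
$S_0\subset N$. Thus $E_1=\partial^1N$. The points of $N$ with a neighbor in
$\partial^1N$ are exactly those of $\partial^0N$, so $E_0=\partial^0N$ follows
from $\partial^0N\subset S_0\subset N$. The last assertion is Proposition
\ref{chain}.
\end{proof}

\begin{remark}\label{comparison}\upshape
Theorem \ref{main} contains \cite[Theorem 15]{R}. The parameters there satisfy
$l\le1/4$ and $0\le\beta<\min\{(1-3l)\rho,(1-l)\rho/2\}$, with the same
$\alpha$, so \eqref{parameters} holds. The set used there in step 2 is
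\[
S_0^0=\Phi_{\alpha,\beta}(\partial^0M)\cap
B_{\hat\kappa}\big(\Phi^\partial_{\alpha,\beta}(\partial^0M)\big)\cap\Delta.
\]
The constant $\hat\kappa$ is that of \cite[Proposition 14]{R}. For exterior
points at distance up to $2\rho$ from $M$, as needed in the scheme, it is
\[
\hat\kappa=\frac{2+2l}{1-l}\,\alpha+\frac{3+l}{1-l}\,\beta+2(1+l)\rho
=\kappa+\frac{2+2l}{1-l}\,(\alpha+\beta).
\]
Since $\hat\kappa\ge\kappa$, this choice of $S_0^0$ is admissible. So is the
smaller set obtained by forming the intersection separately for each point of
$\partial^0M$.
\end{remark}

\section{An example on the width of the band}

The constant $\kappa$ in the definition of $\Psi$ cannot be lowered in Theorem
\ref{main}. Given parameters as in \eqref{parameters}, let $d=1$, $M=\{0\}$ and
\[
hF(x)=lx+[-\alpha-\kappa,\alpha+\kappa],\qquad
\Phi_{\alpha,\beta}=\Phi_{\alpha+\beta},\qquad
\Phi^\partial_{\alpha,\beta}=\Phi^\partial_{\alpha+\beta}.
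\]
Then $f_\xi(x)=|\xi-(1+l)x|-\alpha-\kappa$. In particular,
$f_0(2\rho)=-\alpha-\beta$, so $0\in S_1\cap N$.

Now form the band with some $\kappa'\in[\kappa-\rho,\kappa)$ in place of
$\kappa$, keep $F$ unchanged, and take the smallest $S_0^0$ in step 2. The set
$D_{-1}$ is empty, and
\[
f_0(0)=-\alpha-\kappa<-\alpha-\kappa'\le\rho-\alpha-\kappa=f_\rho(0)<0.
\]
Hence $0\notin S_0$ and $\rho\in S_0$. Step 3 then reports $0$ as an exterior
point, although it belongs to $N$.

\end{document}
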